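# Greedy Hardening of Soft Databases: A Barrier and a Simple Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Automatically extracted databases often use several names for one object. Cohen, Kautz and McAllester proposed a greedy algorithm for merging such names and stated that it can be run in time $O(|S|k^3d\log(|S|kd))$. Here $S$ is the database, $k$ is its maximum arity, and $d$ bounds the number of potential interpretation arcs leaving a name. We do not prove that statement in full. We show that it would give an $O(m\log m)$ algorithm for detecting a triangle in an $m$-edge graph, contrary to a standard conjecture. We then give a short, complete proof of the bound $O(|S|k^3D\log(|S|kd))$, where $D$ also counts the alternatives that a name inherits during the run. This is the stated bound whenever the potential arcs are bipartite or transitive, or the output has chains of bounded length. For arbitrary arcs and fixed $k$ and $d$, the same method gives time $O(|S|^{3/2}\log|S|)$.

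**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms**]: Nonnumerical Algorithms and Problems

**General Terms:** algorithms, data integration

## 1. INTRODUCTION

A database assembled from text seldom names things consistently. In the bibliography of Figure 1, three strings may well denote one person. Cohen, Kautz and McAllester [6] call such a database *soft*, and call the task of deciding which names to identify *hardening*. Their greedy algorithm repeatedly makes the identification whose saving in tuples most exceeds its cost.

```
Soft database:                     Potential arcs:
author("A. Rivera", p1)            "A. Rivera"  -> "Ana Rivera"
author("Ana Rivera", p1)           "Ana Rivera" -> "Ana M. Rivera"
author("A. Rivera", p2)
author("Ana M. Rivera", p2)
```

**Figure 1: After the first arc is chosen, the facts about "A. Rivera" become evidence for the second.**

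The main result of that paper [6, Theorem 5.1] is that the greedy algorithm has an implementation with running time

$$O(|S|k^3d\log(|S|kd)). \tag{1}$$

Figure 1 shows the difficulty. A name has at most $d$ alternatives at any moment, but it may inherit new ones each time it is reinterpreted. Section 3 uses this to make the greedy algorithm detect triangles. Hence (1) is false in general unless triangles can be detected in time $O(m\log m)$. The same construction refutes, unconditionally, a counting step in the published argument.

Section 4 proves (1) with its linear factor $d$ replaced by a parameter $D$ that includes inherited alternatives. The argument of [6] records the effect of every arc on every tuple and sums the multiplicities of the results. We use one subtraction: the saving of a merge is the number of tuples it destroys minus the number it creates. Both numbers are sizes of sets, so duplicates can be thrown away for good. The discarded duplicates also pay for updating the priority queue. Section 5 gives a worst-case bound that does not involve $D$.

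## 2. A FORMAL VIEW OF GREEDY HARDENING

We use the model of [6]. A *soft database* $S$ is a set of $n$ tuples $R(r_1,\dots,r_j)$, with $j\le k$, whose arguments are called *references*. The set $I_{\rm pot}$ consists of arcs $a\stackrel{w}{\to}b$ between distinct references, with weights $w\ge0$. At most $d$ arcs leave any reference.

An *interpretation* is an acyclic set $I\subseteq I_{\rm pot}$ with at most one arc leaving each reference. Following its arcs from $r$ leads to a *root* $I(r)$. The references with the same root as $r$ form the *class* $[r]$. Replacing references by their roots turns $S$ into a set $I(S)$. For parameters $\lambda_1,\lambda_2\ge0$, the cost of $I$ is

$$c(I)=w(I)+\lambda_1|I(S)|+\lambda_2|I|,$$

where $w(I)$ is the total weight of $I$.

An arc $a\to b$ is a *candidate* if $a$ is a root and $b\notin[a]$. Its *gain* is the decrease in cost caused by adding it to $I$. The *greedy algorithm* starts from $I=\emptyset$ and adds a candidate of largest gain for as long as that gain is positive. Ties are broken arbitrarily. Every step shrinks $I(S)$, so there are fewer than $n$ steps.

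By induction, an arc with an end that does not occur in $S$ never saves a tuple and is never chosen. Of several arcs with the same tail and head, only a cheapest can be chosen. We delete the useless arcs at the outset, leaving at most $nk$ references and $nkd$ arcs.

The *options* of a reference $r$ are the heads of the candidates leaving $I(r)$. We say that $r$ *acquires* its initial options at the start, and acquires $b$ whenever a step turns $b$ into an option. The *cumulative ambiguity* $D$ of a run is the largest number of acquisitions by one reference, or $d$ if that is larger. After the start, $r$ acquires options only when its root changes. This gives three bounds.

- **Transitive arcs.** Suppose that $I_{\rm pot}$ contains an arc $a\to c$, of any weight, whenever it contains $a\to b$ and $b\to c$ with $a\ne c$. An option of the new root is reachable from the old root and lies outside its class, so it was already an option. Thus $D=d$. This includes the bipartite case, in which no reference is both a head and a tail. It also includes the case of disjoint blocks with all arcs present inside each block.
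- **Short chains.** If the paths of the final $I$ have at most $h$ arcs, a reference has at most $h+1$ successive roots. Thus $D\le(h+1)d$.
- **Few arcs per class.** If the members of each final class are the tails of at most $d$ arcs altogether, then $D=d$, since different acquisitions by a reference come from different arcs.

We work on a unit-cost RAM, with arcs listed by tail and constant-time arithmetic on weights. Logarithms are taken to be at least 1. After sorting, references and relation symbols are integers of magnitude $O(nk)$. A dictionary operation on a key of $O(k)$ such integers takes time $O(k)$. This holds deterministically for a trie whose nodes are lazily initialized arrays [2, Exercise 2.12], using polynomial address space. Hashing gives the same time in expectation with linear space.

## 3. GREEDY HARDENING IS TRIANGLE-HARD

It is conjectured that, for some $\delta>0$, detecting a triangle in an $m$-edge graph requires expected time $m^{1+\delta-o(1)}$ [1, Conjecture 4]. The following theorem shows that (1) contradicts this conjecture, even for binary relations and $d=2$.

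**THEOREM 3.1.** *Given a graph with $m$ edges, one can build in time $O(m)$ an instance with $k=d=2$ and $|S|\le6m$, together with a set of "test" arcs, such that any greedy run chooses a test arc if and only if the graph has a triangle. Hence (1) implies triangle detection in time $O(m\log m)$.*

PROOF. Ignore isolated vertices. For a vertex $v$ with neighbors $u_1,\dots,u_p$, create references $z_v,r_{v,0},\dots,r_{v,p}$ and tuples

$$\mathrm{adj}(r_{v,0},z_{u_i})\quad(1\le i\le p),\qquad \mathrm{copy}(r_{v,i},z_v)\quad(0\le i\le p).$$

For $1\le i\le p$, create a *chain arc* $r_{v,i-1}\to r_{v,i}$ of weight $i$ and a *test arc* $r_{v,i}\to r_{u_i,0}$ of weight 0. Put $\lambda_1=m+1$ and $\lambda_2=0$.

Consider any moment at which no test arc has been chosen. Every unused chain arc is a candidate and saves exactly one tuple, a copy tuple. Its gain $m+1-i$ lies between 1 and $m$. So the run cannot stop while a chain arc is unused, and the chain arcs of each vertex are taken in order.

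At such a moment, a candidate test arc leaving $r_{v,i}$ saves no copy tuple. If $r_{v,0}\in[r_{v,i}]$, it saves one adj tuple for each common neighbor of $v$ and $u_i$. Otherwise it saves nothing. In a triangle-free graph, therefore, no test arc is ever chosen.

Now suppose that the edge $vu_i$ lies in a triangle and that no test arc is ever chosen. Just after the $i$th chain arc of $v$ is added, $r_{v,i}$ is the root of a class containing $r_{v,0}$. Its test arc has gain at least $m+1$, which exceeds that of every chain arc. The next step must choose a test arc, a contradiction. $\square$

The construction also locates the gap in [6]. That implementation stores an *effect assertion* for each current tuple and each potential arc whose tail's class occurs in the tuple. It is claimed that there are at most $|S|kd$ assertions.

Apply the construction to a star with $m$ edges, so that $|S|kd\le24m$. The final class of the center occurs in $m$ distinct adj tuples, and its members are the tails of $2m$ arcs. This gives at least $2m^2$ assertions. Keeping assertions only for candidates does not help, because each of the $m$ test arcs of the center is a candidate at some time, and at least $m^2$ assertions are still created. The authors defer details to a full version that we have not seen, but Theorem 3.1 applies to every implementation.

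## 4. A SIMPLE GREEDY IMPLEMENTATION

**THEOREM 4.1.** *The greedy algorithm can be implemented in time $O(|S|k^3D\log(|S|kd))$, where $D$ is the cumulative ambiguity of the run. In particular, (1) holds if $I_{\rm pot}$ is bipartite or transitive, or if the paths of the output have bounded length.*

Write $[t]$ for the tuple $t$ with each reference replaced by its class. Let $H=\{[t]:t\in S\}$, so that $|H|=|I(S)|$. For a class $A$ and a reference $b$, let $\sigma_{A,b}$ be the substitution that replaces $A$ by $[b]$. Let $\ell(A)$ be the number of tuples of $H$ that mention $A$.

If $b\notin A$, passing from $H$ to $\sigma_{A,b}H$ destroys exactly the tuples that mention $A$. So the number of tuples saved by merging $A$ with $[b]$ is

$$\ell(A)-|\sigma_{A,b}H\setminus H|. \tag{2}$$

To evaluate (2) we keep one table, with two kinds of *items*.

- A *fact* is a tuple $t\in S$. Its *value* is $[t]$.
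- An *image* is a triple $(t,a,b)$, where $t\in S$ and $a$ occurs in $t$. Its *label* is $([a],b)$ and its *value* is $\sigma_{[a],b}[t]$.

Values and labels always refer to the current classes. To *file* an item, look for a stored fact with the same value, or a stored image with the same value and label. If there is one, discard the item. Otherwise store it, and if it is a fact, discard all stored images with its value.

We begin by filing every fact. After that we use two operations.

- $\mathtt{cover}(A,b)$, for $b\notin A$, creates and files an image $(t,a,b)$ for each $a\in A$ and each $t\in S$ containing $a$.
- $\mathtt{merge}(A,A')$ takes out the stored items that contain a reference of the class with fewer members. It gives those references the name of the other class, and then files the items again.

After each operation, every tuple of $H$ is the value of exactly one stored fact. The stored images labeled $(A,b)$ have distinct values, all in $\sigma_{A,b}H\setminus H$. Let $\nu(A,b)$ be their number.

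Call $(A,b)$ *covered* if $b\notin A$ and every tuple of $\sigma_{A,b}H$ is in $H$ or is the value of a stored image labeled $(A,b)$. For a covered pair, the saving (2) equals $\ell(A)-\nu(A,b)$.

**LEMMA 4.2.** *The operation $\mathtt{cover}(A,b)$ makes $(A,b)$ covered. A covered pair $(A,b)$ stays covered until $A$ is merged. If $(A,b)$ and $(A',b)$ are covered, then $(A\cup A',b)$ is covered after $\mathtt{merge}(A,A')$.*

PROOF. An image is discarded only if its value is in $H$ or belongs to another image with the same label. So discards do not affect covering, and the first claim follows.

A merge of $A$ and $A'$ applies to $H$ the substitution $\tau$ that replaces both classes by their union. For any other class $C$, it also applies $\tau$ to $\sigma_{C,b}H$ and to the values of the images labeled $(C,b)$. This proves the second claim.

For the third, put $\sigma=\sigma_{A,b}$ and $\sigma'=\sigma_{A',b}$, taken before the merge. These substitutions commute. We must account for $\Psi=\sigma'\sigma\Phi$, for each $\Phi$ in the old $H$. If $\sigma\Phi$ is the value of an image labeled $(A,b)$, the merge changes that value to $\Psi$. Otherwise $\sigma\Phi\in H$, so $\Psi$ is in $H$ or is the value of an image labeled $(A',b)$. The merge leaves that value unchanged, since $\Psi$ mentions neither $A$ nor $A'$. Images with either label now have label $(A\cup A',b)$. $\square$

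**LEMMA 4.3.** *If $V$ images are created in all, the table and the counters $\ell$ and $\nu$ can be maintained in total time $O((n+V)k^2\log(nk))$.*

PROOF. Each class keeps a list of its members. Each reference keeps its class name, the tuples containing it, and the items containing it; discarded items are skipped. A dictionary indexes facts by value and images by value and label. The images with a given value also form a doubly linked list. Inserting or removing one item, and adjusting its counters, takes time $O(k)$.

An item contains at most $k+1$ references, whose class names determine its value and label. Apart from its creation and its discard, it is handled only when one of them is renamed. A reference is renamed at most $\log_2(nk)$ times, because its class at least doubles each time. So each item costs $O(k^2\log(nk))$. $\square$

PROOF OF THEOREM 4.1. We keep the candidates in a binary heap $Q$ ordered by gain, and store the root of each class.

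> File every fact, and call $\mathtt{cover}(\{a\},b)$ for every arc $a\to b$. Build $Q$.
>
> While $Q$ is nonempty and its top arc $c\to e$ has positive gain:
>
> 1. Put $A:=[c]$, $A':=[e]$ and $a:=I(e)$.
> 2. For each arc $a\to b$ with $b\notin A\cup A'$, call $\mathtt{cover}(A,b)$ unless $c\to b$ is an arc.
> 3. Add $c\to e$ to $I$, call $\mathtt{merge}(A,A')$, and update $Q$.

We claim that $([r],b)$ is covered for every candidate $r\to b$, so that (2) gives every gain exactly. This holds initially. A candidate after a step was also a candidate before it, so by Lemma 4.2 we need only consider a candidate $a\to b$ leaving the merged class. The pair $(A',b)$ was covered. So was $(A,b)$, either because $c\to b$ was a candidate or by line 2. Lemma 4.2 now gives the claim.

An image $(t,r,b)$ is created only when $r$ acquires $b$. There are at most $nk$ pairs $(t,r)$, so $V\le nkD$. By Lemma 4.3 the table costs $O(nk^3D\log(nk))$.

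To update $Q$, first delete or re-key the at most $2d$ arcs leaving $c$ and $a$. The counters of a class outside the merge have a net change only through discards. So for each discarded fact, re-key the at most $kd$ candidates leaving the classes it mentions. For each discarded image, with label $(C,b)$, re-key the candidate from the root of $C$ to $b$, if there is one. An item is discarded only once, so the run makes $O(nkd+V)=O(nkD)$ heap operations. Each takes time $O(\log(nkd))$, and the theorem follows. $\square$

## 5. A WORST-CASE BOUND

When $D$ is large, Theorem 4.1 may give only quadratic time. We can do better by evaluating (2) from whichever side of a merge is cheap.

**THEOREM 5.1.** *For fixed $k$ and $d$, the greedy algorithm can be implemented in time $O(|S|^{3/2}\log|S|)$ on every input.*

PROOF. The *volume* of a class $A$ is the number of pairs $(t,a)$ with $a\in A$ occurring in $t\in S$. A class is *light* if its volume is at most $\sqrt n$, and *heavy* otherwise. A *neighbor* of $A$ is a reference outside $A$ joined to a member of $A$ by an arc in either direction.

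Choose one member as a *landmark* in each class that is heavy initially, and in each heavy class formed from two light ones. These classes are disjoint, so there are $O(\sqrt n)$ landmarks. Every heavy class contains a landmark and records one.

We keep each light class covered for its neighbors, and each heavy class covered for the landmarks outside it. Cover these pairs initially. Before a merge with a light union, cover each part for those neighbors of the union that are not its own neighbors. Before a merge with a heavy union, cover each light part for all landmarks outside the union. When a landmark is created, cover the other heavy classes for it. By Lemma 4.2 this suffices.

A pair $(t,a)$ receives at most one image for $b$ as a neighbor and one for $b$ as a landmark. Landmarks thus account for $O(n^{3/2})$ images. Charge a neighbor image to an arc joining $b$ to the last light class containing $a$. Each end of each of the $O(n)$ arcs is charged at most $\sqrt n$ times. Hence $V=O(n^{3/2})$, and Lemma 4.3 bounds the cost of the table.

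At any time, only $O(\sqrt n)$ candidates have both ends in heavy classes. We examine them all at every step, using (2) with a landmark of the head's class. The other candidates are kept in a heap, with gains computed by (2) at a light end. After a step, only the following arcs can need deletion or re-keying:

1. arcs leaving the two old roots;
2. arcs leaving $b$ or the root of $C$, for each discarded image labeled $(C,b)$;
3. arcs incident to a light class that took part in the merge or is mentioned by a discarded fact.

The first two kinds total $O(n+V)$ over the run. For the third, fix an end of an arc. The last light class containing it has at most $\sqrt n$ members and meets at most $\sqrt n$ facts. So this end causes $O(\sqrt n)$ updates. The same count pays for listing neighbors before merges. There are therefore $O(n^{3/2})$ heap operations, each taking time $O(\log n)$. $\square$

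By Theorem 3.1, improving the exponent to $3/2-\epsilon$ would detect triangles in $q$-vertex graphs in time $O(q^{3-2\epsilon})$. To our knowledge, such bounds have been achieved only through fast matrix multiplication.

## 6. CONCLUSIONS

The model, the greedy algorithm, the use of substituted tuples and a priority queue, and the renaming of the smaller class all come from [6]. Refiling items by value and dropping duplicates is the signature-table technique of Downey, Sethi and Tarjan [8] for congruence closure. The division into light and heavy objects is standard in triangle detection [4].

The closest parallel that we know concerns average-linkage clustering. Dhulipala et al. [7] implement that greedy procedure in time $\tilde O(q\sqrt m)$ on graphs with $q$ vertices and $m$ edges. Bateni et al. [5] reduce triangle detection to it, by a different construction from ours, and obtain nearly linear time when the output hierarchy is shallow. Some conjectures listed in [1] have recently been refuted [3], but as far as we know the triangle conjecture remains open.

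We have shown that the bound of [6], in its stated generality, would refute that conjecture. With inherited alternatives included in the ambiguity, the bound follows from identity (2) and a table that discards duplicates. For bipartite or transitive potential arcs the two notions of ambiguity agree, and the original bound holds unchanged.
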